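\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\va}{\mathbf{a}}

\begin{document}

\title{Nearly tight logarithmic bounds for scheduling on hybrid platforms with communication delays and task duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study makespan minimization for a graph of $n$ tasks on a platform of CPUs and GPUs, when moving data between the two sides takes time.
Every arc has its own delay, processors of the same type share a memory, transfers do not compete for bandwidth, and a task may be executed on both sides.
Without delays, the problem has constant-factor approximation algorithms.
We show that, with delays, its approximability is essentially logarithmic.
First, we give a polynomial-time algorithm of ratio $8\lceil\log_2 n\rceil+13$.
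Its ratio is also at most $8\nu+13$ if the positive delays take $\nu$ distinct values.
Then, we prove nearly matching lower bounds for a single CPU and a single GPU.
For any $\varepsilon>0$, there is no polynomial-time $(\log n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial-time algorithms.
For every large fixed $\nu$, it is NP-hard to approximate the problem within $\Omega(\nu/\log\nu)$.
Finally, we extend the algorithm to $Q$ types of processors, with ratio $O(Q\log n)$.
\end{abstract}

\section{Introduction}

A computing node usually combines general-purpose cores with accelerators, and an application is submitted to it as a graph of tasks.
The central decision is the \emph{allocation}, that is, the type of processor that runs each task.
Algorithms with worst-case guarantees take this decision by rounding a linear program and then schedule the tasks greedily.
This approach gives constant approximation ratios as long as data move for free.

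On a real node, a result computed on a CPU has to be transferred before a GPU can use it.
Heuristics such as HEFT~\cite{HEFT} take these transfers into account, but they have no constant ratio even when transfers are free~\cite{ALMT}.
Amaris, Lucarelli, Mommessin and Trystram~\cite{ALMT} named communication costs as the next step for their linear programming approach, and expected them to be easy to add.
The same extension is left open in the recent work of Chen~\cite{Chen}.

In this work, we determine almost exactly what guarantee is possible with communication delays, provided that a task may be recomputed on the other side to avoid a transfer.
Such \emph{duplication} is a classical feature of scheduling with delays~\cite{PY}.
A constant ratio is impossible in general unless $\mathrm{P}=\mathrm{NP}$.
The best ratio is governed by the number of different orders of magnitude among the delays.\\

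\noindent\textbf{Underlying architecture.}\\
The platform has $Q$ types of processors, with $m_q$ identical processors of type $q$.
The \emph{hybrid} platform has $Q=2$, with $m_1=m$ CPUs and $m_2=k$ GPUs.
Processors of the same type share a memory and communicate at no cost.
A transfer between two types occupies no processor, and any number of transfers may proceed simultaneously.
An accelerator with a private memory can be modelled as a type of its own.\\

\noindent\textbf{Definition and notations.}\\
The application is a directed acyclic graph $G=(\mathcal T,E)$ on $n$ tasks, and $\Gamma^-(j)$ is the set of immediate predecessors of task $j$.
Task $j$ takes time $p_{j,q}$ on type $q$, and each arc $(i,j)$ has a delay $c_{ij}$.
These values are arbitrary non-negative integers, known in advance.

A \emph{copy} is a pair $(j,q)$ of a task and a type.
An \emph{allocation} is a set $X$ of copies that contains at least one copy of each task.
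A second execution of a task on the same type would be useless.
A \emph{schedule} consists of an allocation $X$ and a starting time $s_{j,q}\ge0$ for each of its copies.
The copy runs during $[s_{j,q},C_{j,q})$, where $C_{j,q}=s_{j,q}+p_{j,q}$, and at most $m_q$ copies of type $q$ may run at any time.
We set $C_{j,q}=\infty$ for $(j,q)\notin X$, and $C_j=\min_q C_{j,q}$.
Each input of a copy is either computed on the same type or transferred:
\begin{equation}\label{eq:feas}
s_{j,q}\ \ge\ \min\{C_{i,q},\ C_i+c_{ij}\}\qquad\forall (j,q)\in X,\ i\in\Gamma^-(j).
\end{equation}
The objective is to minimize the makespan, which is the last completion time of a copy.
The optimum $C_{\max}^*$ is an integer, since rounding all starting times down preserves feasibility.
We denote the hybrid problem by $(CPU,GPU)\mid prec,c_{ij},dup\mid C_{\max}$.

The \emph{depth} $h$ is the largest number of tasks on a path of $G$.
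Let $\nu$ be the number of distinct positive delays, and let $\rho$ be the ratio of the largest to the smallest positive delay ($\rho=1$ if there is none).
Our guarantees depend on
\[
d=\min\bigl\{\nu,\ \lceil\log_2 2\rho\rceil,\ \lceil\log_2 h\rceil\bigr\}\ \le\ \lceil\log_2 n\rceil .
\]

\noindent\textbf{Contributions and outline.}\\
We keep the separation between an allocation phase and a scheduling phase.
Section~\ref{sec:prelim} deals with the scheduling phase, where delays cause no new difficulty.

In Section~\ref{sec:algo}, we present a polynomial-time algorithm of ratio $8d+13$ for the hybrid platform (Theorem~\ref{thm:algo}).
The ratio is thus $O(\log n)$ in general, and it is constant when the delays take a bounded number of values or lie in a bounded range.
For example, it is $21$ when all transfers take the same time.
The algorithm rounds a new linear program.
Its constraints express that a path is either recomputed on one side or leaves enough time for one of its transfers.

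In Section~\ref{sec:lower}, we show that the dependence on each parameter is nearly optimal, already for $m=k=1$ (Theorem~\ref{thm:lower}).
Table~\ref{tab:results} summarizes the bounds.
The lower bounds remain valid if the algorithm may duplicate tasks but is only compared with the best schedule that does not.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Parameter & Ratio achieved & Ratio excluded & Assumption\\
\midrule
$n$ & $8\lceil\log_2 n\rceil+13$ & $(\log n)^{1-\varepsilon}$ & $\mathrm{NP}\not\subseteq\mathrm{QP}$\\
$\nu$ & $8\nu+13$ & $\Omega(\nu/\log\nu)$ & $\mathrm P\ne\mathrm{NP}$\\
$h$ & $8\lceil\log_2 h\rceil+13$ & $\Omega(\log h/(\log\log h)^2)$ & $\mathrm P\ne\mathrm{NP}$\\
$\rho$ & $8\lceil\log_2 2\rho\rceil+13$ & $\Omega(\log\rho/(\log\log\rho)^2)$ & $\mathrm P\ne\mathrm{NP}$\\
\bottomrule
\end{tabular}
\caption{Results for $(CPU,GPU)\mid prec,c_{ij},dup\mid C_{\max}$. The last three lower bounds hold for every large fixed bound on the parameter. QP denotes deterministic quasi-polynomial time.}
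\label{tab:results}
\end{table}

In Section~\ref{sec:Q}, we generalize the algorithm to $Q$ types and obtain the ratio $O(Q\log n)$.
Earlier work is discussed in Section~\ref{sec:related}, and we conclude in Section~\ref{sec:concl}.

\section{Related work}\label{sec:related}

Scheduling on two types of resources is surveyed in~\cite{survey}.
Without delays, Kedad-Sidhoum et al.~\cite{KMT} obtained a $6$-approximation by rounding a linear program.
Amaris et al.~\cite{ALMT} showed that this analysis is tight and obtained the ratio $Q(Q+1)$ for $Q$ types.
For two types, the ratio was lowered to $3+2\sqrt2$ by Fagnon et al.~\cite{FKLS}, to $5$ by Fagnon, Lucarelli and Rapine~\cite{FLR}, and to $4.147$ by Chen~\cite{Chen}.
A conditional lower bound of $3$ is proved in~\cite{FKLS}.

For hybrid platforms with delays and without duplication, Ait Aba, Zaourar and Munier~\cite{AZM} proposed a two-phase method with a constant guarantee.
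To our knowledge, its allocation phase does not run in polynomial time.
Ait Aba, Munier Kordon and Pallez~\cite{AMP} proved that the problem is NP-hard even with unlimited processors of both types.
We know of no earlier polynomial-time algorithm with a polylogarithmic ratio for arbitrary graphs and delays on a hybrid platform, with or without duplication.

Most of the theory of communication delays concerns identical or related processors with private memories.
With duplication, Papadimitriou and Yannakakis~\cite{PY} gave a $2$-approximation for unlimited identical processors.
For a limited number of processors and a uniform delay, polylogarithmic ratios are due to Lep\`ere and Rapine~\cite{LR}, Maiti et al.~\cite{Maiti} and Davies et al.~\cite{Davies20}.
Rajaraman, Stalfa and Yang~\cite{RSY} treat certain additive non-uniform delays.
These results do not cover unrelated processing times or arbitrary delays on the arcs.

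For arbitrary delays on identical processors without duplication, Davies et al.~\cite{Davies22} excluded the ratio $(\log n)^{1-\varepsilon}$, assuming that NP has no zero-error quasi-polynomial-time algorithms.
Guruswami, Ren and Tang~\cite{GRT} proved super-constant hardness for unit tasks.
Both reductions use many machines and rely on the competition of tasks for them.
Our reduction has only two processors, and it withstands duplication.
Like~\cite{GRT}, it starts from a theorem of Guruswami and Lee~\cite{GL} and amplifies the gap by the hypergraph composition of Erd\H{o}s and Lov\'asz~\cite{EL}.
Our use of widely separated time scales is in the spirit of the job shop lower bounds of Mastrolilli and Svensson~\cite{MS}.

\section{Preliminaries}\label{sec:prelim}

In this section, we reduce the problem to the choice of an allocation.
Given an allocation $X$, let $W_q=\sum_{j:(j,q)\in X}p_{j,q}$ be the load of type $q$.
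Let $F(j,q)$ be the earliest completion time of a copy when the number of processors is unlimited.
Thus $F(j,q)=\infty$ for $(j,q)\notin X$, and otherwise
\begin{equation}\label{eq:F}
F(j,q)=p_{j,q}+\max_{i\in\Gamma^-(j)}\min\{F(i,q),\ F(i)+c_{ij}\},
\end{equation}
where $F(i)=\min_q F(i,q)$ and an empty maximum is $0$.
The quantity $L(X)=\max_j F(j)$ plays the role of the critical path.

The following lemma adapts the classical analysis of List Scheduling~\cite{Graham,Jaffe}.
For one copy per task, it is observed in~\cite{Chen}.

\begin{lemma}\label{lem:list}
Given an allocation $X$, we can compute in polynomial time a schedule that uses only copies of $X$ and has makespan at most $L(X)+\sum_q W_q/m_q$.
\end{lemma}

\begin{proof}
A copy is \emph{ready} as soon as~\eqref{eq:feas} allows it to start.
We schedule the copies of $X$ greedily, never leaving a processor idle while a copy of its type is ready and waiting.
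Copies of length zero start as soon as they are ready.

Let $f(t)$ be the total length of the part of $[0,t)$ during which every type has an idle processor.
The function $f$ is non-decreasing and $1$-Lipschitz.
Type $q$ is saturated for a total time of at most $W_q/m_q$, so $t\le f(t)+\sum_q W_q/m_q$.

We show in topological order that $f(C_{j,q})\le F(j,q)$ for each $(j,q)\in X$.
Let $r$ be the time at which this copy becomes ready.
By induction and the properties of $f$,
\[
f(r)\le\max_{i\in\Gamma^-(j)}\min\{F(i,q),F(i)+c_{ij}\}.
\]
Type $q$ is saturated between $r$ and $s_{j,q}$, so $f(s_{j,q})=f(r)$.
Hence $f(C_{j,q})\le f(r)+p_{j,q}\le F(j,q)$.

It follows that $C_j\le L(X)+\sum_qW_q/m_q$ for every task $j$.
We finally discard the copies that complete after $\max_jC_j$.
No remaining copy depends on them.
\end{proof}

The linear program of~\cite{KMT} has one variable $x_j$ per task, its fraction on the CPU side.
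A natural extension adds $c_{ij}|x_i-x_j|$ to the length of each arc, but this is not a relaxation of our problem.
Consider a source of length zero with two successors, whose processing times are $(1,c)$ and $(c,1)$, and let both delays be $c$.
Duplicating the source gives makespan $1$, whereas the fractional lengths of the two paths always sum to at least $c$.
The relaxation therefore has to describe recomputation explicitly.

\section{Algorithm}\label{sec:algo}

We state the linear program and the lemmas for any $Q$, since they are used again in Section~\ref{sec:Q}.

\subsection{The linear program}

Let $\lambda\ge0$ be an integer guess of the makespan.
Put $\ell=\lceil\log_2h\rceil$ and $\tau_s=\lambda2^{-s}$ for $0\le s\le\ell$.
An arc of delay $c$ is
\begin{itemize}
\item \emph{short} if $c\le\tau_\ell$;
\item \emph{of scale $s$}, with $1\le s\le\ell$, if $\tau_s<c\le2\tau_s$;
\item \emph{prohibitive} if $c>\lambda$.
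\end{itemize}
By the definition of $d$, at most $d$ scales contain an arc.

The variable $x_{j,q}\in[0,1]$ indicates that the copy $(j,q)$ is executed.
The variable $y_{j,q}\in[0,1]$ indicates that it is the first copy of $j$ to complete, and $C_j\in[0,\lambda]$ is the time of this first completion.
We also set $C_0=0$ for a fictitious index $0$.

Let $\Pi$ be the set of paths of $G$ without short arcs, including the paths made of a single task.
Consider a path $\pi\in\Pi$ from $u$ to $v$.
Let $p_q(\pi)$ be the sum of $p_{j,q}$ over its tasks, endpoints included.
For each scale $s$ that occurs on $\pi$, let $\pi[s]$ be the tail of the first arc of scale $s$ on $\pi$.
We define the linear form
\[
\sigma(\pi)=\sum_{s\text{ occurs on }\pi}\frac{C_v-C_{\pi[s]}}{\tau_s}.
\]
If $\sigma(\pi)<1$, then no transfer along $\pi$ can end by time $C_v$.
This leads to the following system, which we call $\mathrm{DLP}(\lambda)$:
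\begin{align}
&\textstyle\sum_q y_{j,q}=1 &&\forall j\in\mathcal T\label{lp:one}\\
&\textstyle\sum_j p_{j,q}x_{j,q}\le m_q\lambda &&\forall q\label{lp:load}\\
&C_i\le C_j &&\forall(i,j)\in E\label{lp:mono}\\
&y_{v,q}-\sigma(\pi)\le x_{u,q} &&\forall q,\ \pi\in\Pi\text{ from $u$ to $v$}\label{lp:copy}\\
&p_q(\pi)\bigl(y_{v,q}-\sigma(\pi)\bigr)\le C_v-C_i &&\forall q,\ \pi\in\Pi\text{ from $u$ to $v$},\ i\in\Gamma^-(u)\cup\{0\}\label{lp:time}
\end{align}

\begin{lemma}\label{lem:valid}
If $\lambda\ge C^*_{\max}$, then $\mathrm{DLP}(\lambda)$ is feasible.
\end{lemma}

\begin{proof}
Take an optimal schedule and give the variables their intended values, breaking ties arbitrarily for $y$.
Constraints~\eqref{lp:one}--\eqref{lp:mono} hold.
The right-hand sides of~\eqref{lp:copy} and~\eqref{lp:time} are non-negative, and so is each term of $\sigma(\pi)$.
We may thus assume that $y_{v,q}=1$ and $\sigma(\pi)<1$.

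Every arc $(a,b)$ of $\pi$ then satisfies $C_a+c_{ab}>C_v$.
This is clear for a prohibitive arc.
For an arc of scale $s$, we have
\[
c_{ab}>\tau_s>C_v-C_{\pi[s]}\ge C_v-C_a .
\]

Now follow $\pi$ backwards from the copy $(v,q)$, which completes at time $C_v$.
If $(b,q)$ completes by time $C_v$, it starts before $C_a+c_{ab}$.
By~\eqref{eq:feas}, the copy $(a,q)$ then exists and completes no later than $s_{b,q}$.
Hence all tasks of $\pi$ are executed on type $q$, one after the other, and the last one completes at time $C_v$.
The first one starts no earlier than $C_i$, for any $i\in\Gamma^-(u)\cup\{0\}$.
So $x_{u,q}=1$ and $p_q(\pi)\le C_v-C_i$, which gives both constraints.
\end{proof}

\subsection{Solving and rounding}

The system has exponentially many constraints, but the rounding needs only some of their consequences.
Fix a parameter $\beta\in(0,1/Q]$ and put $K=4d/\beta$.
Consider a point that satisfies~\eqref{lp:one}--\eqref{lp:mono} and the bounds on the variables.

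A type $q$ is \emph{eligible} for $v$ if $y_{v,q}\ge\beta$.
By~\eqref{lp:one}, every task has an eligible type.
An arc $(a,b)$ is \emph{slow for $v$} if it is not short and $c_{ab}>K(C_v-C_a)$.
A path ending at $v$ is \emph{slow} if all its arcs are slow for $v$.
We call the point \emph{acceptable} if, for every slow path $\pi$ from a task $u$ to a task $v$ and every type $q$ eligible for $v$,
\begin{align}
x_{u,q}&\ge y_{v,q}/2,\label{acc:copy}\\
p_q(\pi)&\le(2/\beta)(C_v-C_i)\qquad\forall i\in\Gamma^-(u)\cup\{0\}.\label{acc:time}
\end{align}

\begin{lemma}\label{lem:solve}
For $\beta\in\{1/Q,1/(2Q)\}$, we can find in polynomial time an integer $\lambda\le C^*_{\max}$ and a point that is acceptable for this $\lambda$.
\end{lemma}

\begin{proof}
Let $\pi$ be a slow path ending at $v$.
For each scale $s$ on $\pi$, the first arc of that scale gives $2\tau_s>K(C_v-C_{\pi[s]})$.
At most $d$ scales occur, so $\sigma(\pi)\le\beta/2$.
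If $q$ is eligible for $v$, we get
\[
y_{v,q}-\sigma(\pi)\ \ge\ y_{v,q}/2\ \ge\ \beta/2 .
\]
Therefore a violation of~\eqref{acc:copy} or~\eqref{acc:time} is a violation of~\eqref{lp:copy} or~\eqref{lp:time} for the same path.

Such a violation can be found in polynomial time.
For each $v$ and each eligible $q$, we keep only the arcs that are slow for $v$.
In this acyclic graph, we compute from each task $u$ that reaches $v$ a path to $v$ that maximizes $p_q$, and we test the two conditions.
Together with a direct check of the other constraints, this gives a routine that either accepts a point or returns a violated inequality of $\mathrm{DLP}(\lambda)$.

We run the ellipsoid method~\cite{GLS} with this routine and stop as soon as a point is accepted, following the standard technique of Carr et al.~\cite{CFLP}.
Until then the routine behaves as an exact separation oracle, and all inequalities have polynomial encoding length.
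So in polynomial time we obtain either an acceptable point or the conclusion that $\mathrm{DLP}(\lambda)$ is infeasible.

By Lemma~\ref{lem:valid}, the search succeeds for all $\lambda\ge C^*_{\max}$, and in particular for $\lambda=\sum_jp_{j,1}$.
Binary search gives a value $\lambda$ for which it succeeds and such that either $\lambda=0$ or it fails for $\lambda-1$.
This value is at most $C^*_{\max}$.
\end{proof}

The next lemma is the core of the analysis.
Going back from a task, slow arcs are avoided by recomputation, and the first arc that is not slow is charged to the increase of the variables $C_j$.

\begin{lemma}\label{lem:round}
Consider an acceptable point and a set $X$ of copies.
Assume that every task $v$ has an eligible type $q(v)$ such that $X$ contains all copies $(u,q(v))$ with $x_{u,q(v)}\ge y_{v,q(v)}/2$.
Then $X$ is an allocation and
\[
L(X)\le\Bigl(\frac{4d+2}{\beta}+1\Bigr)\lambda .
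\]
\end{lemma}

\begin{proof}
By~\eqref{acc:copy}, $X$ contains $(u,q(v))$ whenever there is a slow path from $u$ to $v$.
In particular it contains $(v,q(v))$, so it is an allocation.

Let $K'=K+2/\beta$, and let $h(v)$ be the largest number of tasks on a path ending at $v$.
We prove in topological order that
\begin{equation}\label{eq:ind}
F(v)\le K'C_v+\tau_\ell\,h(v).
\end{equation}
For the fictitious index, we set $F(0)=h(0)=0$ and $c_{0u}=0$.

Fix $v$ and $q=q(v)$.
We build a slow path backwards, starting with $u=v$.
If $u$ has no predecessor, we stop with $i=0$.
Otherwise, let $i$ be a predecessor that attains the maximum in the expression~\eqref{eq:F} of $F(u,q)$.
\begin{itemize}
\item If $(i,u)$ is slow for $v$, then $(i,q)\in X$ and $F(u,q)\le p_{u,q}+F(i,q)$. We continue from $i$.
\item Otherwise we stop, and we use $F(u,q)\le p_{u,q}+F(i)+c_{iu}$.
\end{itemize}
We end with a slow path $\pi$ from some task $u$ to $v$ and an index $i\in\Gamma^-(u)\cup\{0\}$ such that
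\[
F(v)\le F(v,q)\le p_q(\pi)+c_{iu}+F(i).
\]
By~\eqref{acc:time}, $p_q(\pi)\le(2/\beta)(C_v-C_i)$.
By the stopping rule, $c_{iu}\le\tau_\ell+K(C_v-C_i)$.
With the induction hypothesis for $i$, we obtain
\[
F(v)\le K'(C_v-C_i)+\tau_\ell+K'C_i+\tau_\ell\,h(i)\le K'C_v+\tau_\ell\,h(v).
\]
This proves~\eqref{eq:ind}.
The lemma follows since $C_v\le\lambda$ and $\tau_\ell h\le\lambda$.
\end{proof}

For the hybrid platform, the algorithm is now as follows.
\begin{description}
\item[Step 1:] Compute $\lambda$ and an acceptable point by Lemma~\ref{lem:solve}, with $\beta=1/2$.
\item[Step 2:] Allocate every copy $(j,q)$ such that $x_{j,q}\ge1/4$.
\item[Step 3:] Apply the List Scheduling procedure of Lemma~\ref{lem:list}.
\end{description}
We call this algorithm DLP-LS.

\begin{theorem}\label{thm:algo}
DLP-LS is a polynomial-time $(8d+13)$-approximation algorithm for $(CPU,GPU)\mid prec,c_{ij},dup\mid C_{\max}$.
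\end{theorem}

\begin{proof}
An eligible type has $y_{v,q}/2\ge1/4$, so the allocation satisfies the assumption of Lemma~\ref{lem:round}.
Hence $L(X)\le(8d+5)\lambda$.
By~\eqref{lp:load}, we have $W_q/m_q\le4\lambda$ on each side.
Lemma~\ref{lem:list} bounds the makespan by $(8d+13)\lambda\le(8d+13)C^*_{\max}$.
\end{proof}

Note that the average load of each side, duplicates included, is at most $4C^*_{\max}$ whatever the delays.
The proofs also apply when the delay of an arc depends on the receiving type: one defines short arcs, scales and slow arcs separately for each $q$, and takes $\nu$ and $\rho$ over all delay values.
On the hybrid platform, the two directions of a transfer may thus have unrelated costs.

\section{Lower bounds}\label{sec:lower}

We now show that no polynomial-time algorithm can do much better than DLP-LS.

\begin{theorem}\label{thm:lower}
The following statements hold for $(CPU,GPU)\mid prec,c_{ij},dup\mid C_{\max}$, even with $m=k=1$.
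\begin{enumerate}
\item[(a)] There is a constant $\gamma>0$ such that, for every sufficiently large fixed integer $D$, it is NP-hard to approximate the problem within $\gamma D/\log D$ on instances with $\nu\le D$, and within $\gamma\log D/(\log\log D)^2$ on instances with $h\le D$ and $\rho\le D$.
\item[(b)] For every $\varepsilon>0$, there is no polynomial-time $(\log n)^{1-\varepsilon}$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$.
\end{enumerate}
\end{theorem}

\subsection{Reduction from a problem on chains}

Let $A\ge1$, $B\ge2$ and $S\ge1$ be integers, and let $\alpha\in(0,1)$.
An instance of $\textsc{Chains}(A,B,S,\alpha)$ is a finite partially ordered set $P$ in which every element has a label from a finite set $\Sigma$.
The \emph{density} of a subset is its size divided by the size of the whole set.
We have to distinguish the following two cases.
\begin{description}
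\item[Yes:] There is a set $J\subseteq\Sigma$ of density at least $\alpha$ such that every chain of $P$ has at most $A$ elements with a label in $J$.
\item[No:] For every set $U\subseteq\Sigma$ of density at least $1/(2S)$, some chain of $B$ elements has all its labels in $U$.
\end{description}

\begin{lemma}\label{lem:red}
Assume that $(1-\alpha)^S\le A/B$, and let $M=B^S$.
From an instance of $\textsc{Chains}(A,B,S,\alpha)$, we can construct a scheduling instance with $m=k=1$ and
\[
n=|\Sigma|^S+(B|P|)^S(M+1)(S+1),\quad \nu\le S+1,\quad \rho\le M,\quad h\le(M+1)(S+1)+1,
\]
in time polynomial in $n$, with the following properties.
In the Yes case, there is a schedule without duplication of makespan at most $13MA/B$.
In the No case, every schedule, with or without duplication, has makespan at least $M$.
\end{lemma}

\begin{proof}
We first define a directed graph, the \emph{wheel}, on the set $\Omega=P\times\{0,\dots,B-1\}$.
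It has an arc from $(a,l)$ to $(a',l+1)$ whenever $a<a'$ and $l<B-1$, and an arc from $(a,B-1)$ to $(a',0)$ for all $a,a'\in P$.
The node $(a,l)$ inherits the label of $a$.
Every chain of $B$ elements gives a directed cycle of the wheel.

A \emph{state} is a tuple $\va=(a_1,\dots,a_S)\in\Omega^S$, and $z(\va)\in\Sigma^S$ is the tuple of its labels.
For $1\le i\le S$, we say that $\va\to\va'$ is an \emph{$i$-move} if $(a_i,a_i')$ is an arc of the wheel and $a'_j=a_j$ for all $j>i$.
The coordinates below $i$ may change arbitrarily.
We put $\delta_i=B^{i-1}$.

The tasks are given in Table~\ref{tab:tasks}.
There is one \emph{item} for each $z\in\Sigma^S$.
For each state $\va$ and each $t\in\{0,\dots,M\}$, there is a \emph{group} of $S+1$ tasks $(\va,t,i)$, $0\le i\le S$.
Multiplying all times by $|\Sigma|^S$ makes them integers.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Task & Time on CPU & Time on GPU\\
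\midrule
item $z$ & $0$ & $2M/|\Sigma|^S$\\
$(\va,t,i)$ with $1\le i\le S$ & $0$ & $0$\\
$(\va,t,0)$ & $M$ & $0$\\
\bottomrule
\end{tabular}
\caption{Tasks of the instance built in Lemma~\ref{lem:red}.}
\label{tab:tasks}
\end{table}

For every group $(\va,t)$, we add the following arcs:
\begin{itemize}
\item from the item $z(\va)$ to $(\va,t,S)$, with delay $M$;
\item from $(\va,t,i)$ to $(\va,t,i-1)$, with delay $\delta_i$, for $1\le i\le S$;
\item from $(\va',t-\delta_i,0)$ to $(\va,t,i)$, with delay $0$, for every $i$ with $\delta_i\le t$ and every $i$-move $\va\to\va'$.
\end{itemize}
An arc between two groups increases $t$.
So the graph is acyclic, and the bounds on $n$, $\nu$, $\rho$ and $h$ hold.

Informally, a group must cross from the CPU to the GPU on one of its $S$ inner arcs, unless its item runs on the GPU.
The two propositions below show that these crossings can be kept from accumulating along a path in the Yes case, but not in the No case.

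\begin{proposition}\label{prop:yes}
In the Yes case, there is a schedule without duplication of makespan at most $13MA/B$.
\end{proposition}

\begin{proof}
Call a node of the wheel \emph{marked} if its label is in $J$.
Cut a walk of $r$ nodes at the arcs that return to position $0$.
Each piece gives a chain of $P$, and all pieces but the first and the last have $B$ nodes.
Hence
\begin{equation}\label{eq:walk}
\text{a walk of $r$ nodes contains at most $A(r/B+2)$ marked nodes.}
\end{equation}

Let $\iota(\va)$ be the smallest $i$ such that $a_i$ is marked, or $S+1$ if there is none.
We allocate $(\va,t,i)$ to the GPU if $i<\iota(\va)$, and to the CPU otherwise.
We allocate an item to the GPU if none of its coordinates is in $J$, and to the CPU otherwise.
Then $z(\va)$ and $(\va,t,S)$ are always on the same side.
In each group, the only arc that can join the two sides is the one of delay $\delta_{\iota(\va)}$, when $\iota(\va)\le S$.

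We execute the items first, which takes time at most $2M(1-\alpha)^S\le2MA/B$.
All other tasks have length zero on their side.
It thus suffices to show that the delays paid along any path of $G$ sum to at most $11MA/B$.

Read a path backwards.
It visits groups with states $\va^0,\va^1,\dots,\va^r$, where $\va^e\to\va^{e+1}$ is an $i_e$-move for $0\le e<r$.
Let $N_i$ be the number of indices $e$ with $i_e=i$, and let $N_{>i}=\sum_{j>i}N_j$.
An $i$-move decreases $t$ by $\delta_i$, so $\sum_iN_i\delta_i\le M$.

In the group of $\va^r$, the path pays at most $\delta_S=M/B$.
For $e<r$, it enters the group of $\va^e$ at the task of index $i_e$, so it pays there only if $\iota(\va^e)\le i_e$.
It pays at most $\delta_{i_e}$ if coordinate $i_e$ of $\va^e$ is marked, and at most $\delta_{i_e}/B$ otherwise.
The payments of the second kind sum to at most $M/B$.

To bound those of the first kind, fix $i$.
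The moves of index larger than $i$ divide the $i$-moves into at most $1+N_{>i}$ runs.
Moves of index smaller than $i$ do not change coordinate $i$, so during a run this coordinate follows a walk in the wheel.
By~\eqref{eq:walk}, at most $A(N_i/B+2+2N_{>i})$ of the $i$-moves leave a marked node.
Since $B\ge2$, we have
\[
\sum_i\delta_i\le\frac{2M}{B}
\qquad\text{and}\qquad
\sum_i\delta_iN_{>i}=\sum_jN_j\sum_{i<j}\delta_i\le\sum_jN_j\frac{2\delta_j}{B}\le\frac{2M}{B}.
\]
The payments of the first kind therefore sum to at most
\[
\sum_i\delta_i\,A\Bigl(\frac{N_i}{B}+2+2N_{>i}\Bigr)\le\frac{9MA}{B}.
\]
In total, the path pays at most $9MA/B+2M/B\le11MA/B$.
\end{proof}

\begin{proposition}\label{prop:no}
In the No case, every schedule has makespan at least $M$.
\end{proposition}

\begin{proof}
Suppose that some schedule has makespan less than $M$.
Let $Z\subseteq\Sigma^S$ be the set of items that have no copy on the GPU.
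The load of the GPU is less than $M$, so $Z$ has density more than $1/2$.
\medskip

\noindent\textbf{Finding a closed set of states.}
We construct a non-empty set $\mathcal R$ of states such that every $\va\in\mathcal R$ has $z(\va)\in Z$ and has, for each $i$, an $i$-move to a state of $\mathcal R$.

For $0\le i\le S$, call a suffix $(w_{i+1},\dots,w_S)\in\Sigma^{S-i}$ \emph{good} if more than a fraction $i/(2S)$ of its $|\Sigma|^i$ completions belong to $Z$.
The empty suffix is good, and a complete tuple is good exactly when it is in $Z$.

Consider a good suffix $(w_{i+1},\dots,w_S)$ with $i\ge1$.
Let $U$ be the set of labels $w_i$ that extend it to a good suffix.
The fraction of its completions in $Z$ is at most $|U|/|\Sigma|+(i-1)/(2S)$, so $U$ has density more than $1/(2S)$.
As we are in the No case, the wheel has a directed cycle with all its labels in $U$.
We fix one such cycle for this suffix.

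Let $\mathcal R$ be the set of states obtained by choosing $a_S,a_{S-1},\dots,a_1$ in this order, each on the cycle fixed for the labels already chosen.
Each choice keeps the suffix good, so the process can always be completed and it ends with $z(\va)\in Z$.
Given $\va\in\mathcal R$ and $i$, advance $a_i$ by one step on its cycle and choose $a_{i-1},\dots,a_1$ again by the same rule.
This is an $i$-move to a state of $\mathcal R$.
\medskip

\noindent\textbf{Bounding the completion times.}
Write $C(\va,t,i)$ for the first completion time of the task $(\va,t,i)$.
We prove by induction on $t$ that $C(\va,t,0)\ge t$ for all $\va\in\mathcal R$.

The task $(\va,t,0)$ runs only on the GPU, since it would take time $M$ on the CPU.
The task $(\va,t,S)$ has no copy on the GPU, since this copy would wait for a time $M$ for the item $z(\va)\in Z$.
Let $i$ be the smallest index such that $(\va,t,i)$ has no GPU copy that completes by time $C(\va,t,0)$.
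Then $1\le i\le S$.
The GPU copy of $(\va,t,i-1)$ completes by that time, so it receives the result of $(\va,t,i)$ by a transfer.
By~\eqref{eq:feas},
\[
C(\va,t,0)\ge C(\va,t,i)+\delta_i .
\]
If $t<\delta_i$, we are done.
Otherwise, take an $i$-move $\va\to\va'$ with $\va'\in\mathcal R$.
The task $(\va',t-\delta_i,0)$ precedes $(\va,t,i)$, so $C(\va,t,i)\ge t-\delta_i$ by induction, and again $C(\va,t,0)\ge t$.

For $t=M$, this contradicts the assumption on the makespan.
\end{proof}

The lemma follows from Propositions~\ref{prop:yes} and~\ref{prop:no}.
\end{proof}

\subsection{Hardness of the problem on chains}

We use the following result of Guruswami and Lee~\cite[Theorem~1.1]{GL}, in the form given in~\cite[Lemma~3.5]{GRT}.

\begin{theorem}[Guruswami and Lee]\label{thm:GL}
Fix integers $b,\kappa\ge2$ and a real $\eta>0$.
Given a $b\kappa$-uniform hypergraph on a vertex set $V$, it is NP-hard to distinguish the following cases.
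\begin{description}
\item[Yes:] The vertices can be colored with $\kappa$ colors so that no color appears more than $b+\kappa-1$ times in a hyperedge.
\item[No:] Every subset of $V$ of density at least $\eta$ contains a hyperedge.
\end{description}
\end{theorem}

Given such a hypergraph, let $P_1$ be the following disjoint union of chains, with labels in $V$.
For each hyperedge there is a chain of $b\kappa$ elements labelled by its vertices, and for each vertex there is an isolated element with that label.
In the Yes case, let $I$ be a largest color class.
It has density at least $1/\kappa$, and every chain of $P_1$ has at most $b+\kappa-1$ elements with a label in $I$.

The order $P_1$ is enough for part~(a) of Theorem~\ref{thm:lower}.
For part~(b), the gap has to grow while the parameters of Theorem~\ref{thm:GL} stay fixed.
Let $P_g$ be the set of $g$-tuples of elements of $P_1$, where one tuple is smaller than another if it is smaller at the first position where they differ.
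Its labels are the corresponding tuples in $V^g$.
This is a compact representation of the composition used in~\cite{EL,GRT}.
We need to analyze it on sets whose density is far below $\eta$, which is done in the second part of the next lemma.

\begin{lemma}\label{lem:power}
Let $r=b\kappa$, $\varepsilon\in(0,1)$ and $\eta=r^{-1/\varepsilon}$.
\begin{enumerate}
\item[(i)] In the Yes case, every chain of $P_g$ has at most $(b+\kappa-1)^g$ elements with a label in $I^g$.
\item[(ii)] In the No case, for every $U\subseteq V^g$ of density $\mu>0$, some chain of $P_g$ with all its labels in $U$ has at least $r^g(2^{-g}\mu)^\varepsilon$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $g$, the case $g=0$ being trivial.

(i) The distinct first coordinates of a chain form a chain of $P_1$, so at most $b+\kappa-1$ of them have a label in $I$.
The elements with a given first coordinate form a chain of $P_{g-1}$, to which the induction hypothesis applies.

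(ii) For $v\in V$, let $\mu_v$ be the density of $U_v=\{w\in V^{g-1}:(v,w)\in U\}$.
The average of the $\mu_v$ is $\mu$.
Let $V'=\{v:\mu_v\ge\mu/2\}$.

If $V'$ has density at least $\eta$, it contains a hyperedge.
For each of the $r$ elements of the corresponding chain of $P_1$, with label $v$, take the chain given by induction for $U_v$ and prefix it with this element.
The union is a chain of $P_g$ of size at least
\[
r\cdot r^{g-1}\bigl(2^{-(g-1)}\mu/2\bigr)^\varepsilon=r^g(2^{-g}\mu)^\varepsilon .
\]

Otherwise, $V'$ has density less than $\eta$ and contributes at least $\mu/2$ to the average.
So some vertex $v$ has $\mu_v\ge\mu/(2\eta)$.
Take the chain given by induction for $U_v$ and prefix it with an element of label $v$.
Its size is at least
\[
r^{g-1}\bigl(2^{-g}\mu/\eta\bigr)^\varepsilon=r^g(2^{-g}\mu)^\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
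(a) Fix $\kappa\ge2$ and set
\[
b=\kappa,\quad A=2\kappa,\quad B=\kappa^2,\quad \alpha=1/\kappa,\quad S=\lceil\kappa\ln\kappa\rceil,\quad \eta=1/(2S).
\]
The order $P_1$ is a Yes (resp.\ No) instance of $\textsc{Chains}(A,B,S,\alpha)$ when the hypergraph is a Yes (resp.\ No) instance.
Moreover $(1-\alpha)^S\le1/\kappa\le A/B$.
As $\kappa$ is fixed, Lemma~\ref{lem:red} is a polynomial-time reduction, with gap $B/(13A)=\kappa/26$.
Its instances satisfy
\[
\nu=O(\kappa\log\kappa)\qquad\text{and}\qquad\log h,\ \log\rho=O(\kappa\log^2\kappa).
\]
Choosing $\kappa$ as large as the bound $D$ allows gives both statements.

(b) Let $0<\varepsilon<1/6$.
We exclude the ratio $(\log n)^{1-6\varepsilon}$, which suffices since $\varepsilon$ is arbitrary.
Take $\kappa=2$, a constant $b\ge2$ with $2b/(b+1)\ge2^{1-\varepsilon}$, $r=2b$ and $\eta=r^{-1/\varepsilon}$.
For a hypergraph of size $N$, set $g=\lceil\varepsilon^{-1}\log_2\log_2N\rceil$ and
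\[
A=(b+1)^g,\qquad B=\lceil r^g8^{-\varepsilon g}\rceil,\qquad \alpha=2^{-g},\qquad S=g2^g .
\]
Then $2^{(1-4\varepsilon)g}\le B/A\le2^g$, and so $(1-\alpha)^S\le e^{-g}\le A/B$.

In the Yes case, Lemma~\ref{lem:power}(i) shows that $P_g$ is a Yes instance of $\textsc{Chains}(A,B,S,\alpha)$, with $J=I^g$.
In the No case, a set of density at least $1/(2S)\ge4^{-g}$ contains the labels of a chain of $B$ elements, by Lemma~\ref{lem:power}(ii).
So $P_g$ is a No instance.

Lemma~\ref{lem:red} now gives a scheduling instance with gap at least $2^{(1-4\varepsilon)g}/13$.
Since $\log_2N\le2^{\varepsilon g}$, its number of tasks satisfies
\[
\log n=O(Sg\log N)=O\bigl(g^22^{(1+\varepsilon)g}\bigr),
\]
where the constants depend on $\varepsilon$.
This is polylogarithmic in $N$, so the reduction takes quasi-polynomial time.
Finally, $(\log n)^{1-6\varepsilon}=O(g^22^{(1-5\varepsilon)g})$, which is smaller than the gap for large $N$.
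A polynomial-time algorithm with this ratio would therefore solve an NP-hard problem in quasi-polynomial time.
\end{proof}

The schedule of Proposition~\ref{prop:yes} has no duplicates, while Proposition~\ref{prop:no} allows them.
The lower bounds thus also apply to an algorithm that may duplicate tasks but is compared with the best schedule without duplication.

\section{Generalization on $Q$ resource types}\label{sec:Q}

With $Q$ types, a single rounding threshold multiplies each of the $Q$ loads by $2Q$.
This gives a quadratic term, as in~\cite{ALMT}.
We can trade it for a term $O(Q\log n)$ by choosing the thresholds with the greedy set cover algorithm~\cite{Chvatal}.
Let $H_n=\sum_{i=1}^n1/i$.

\begin{theorem}\label{thm:Q}
For any number $Q$ of types, given in the input, the problem with delays and duplication has a polynomial-time approximation algorithm of ratio
\[
\min\bigl\{4Qd+2Q^2+2Q+1,\ \ 8Qd+4QH_n+4Q+1\bigr\}=O(Q\log n).
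\]
\end{theorem}

\begin{proof}
We compute two schedules and keep the better one.
\medskip

\noindent\textbf{A single threshold.}
Apply Lemma~\ref{lem:solve} with $\beta=1/Q$, and allocate the copies with $x_{j,q}\ge1/(2Q)$.
Lemma~\ref{lem:round} gives $L(X)\le(4Qd+2Q+1)\lambda$, and~\eqref{lp:load} gives $\sum_qW_q/m_q\le2Q^2\lambda$.
The first bound follows from Lemma~\ref{lem:list}.
\medskip

\noindent\textbf{Greedy thresholds.}
Apply Lemma~\ref{lem:solve} with $\beta=1/(2Q)$.
For a type $q$ and a threshold $\theta\in[\beta,1]$, we say that the pair $(q,\theta)$ \emph{covers} the tasks $v$ with $y_{v,q}\ge\theta$.
Selecting this pair allocates all copies $(u,q)$ with $x_{u,q}\ge\theta/2$, at the cost
\[
w(q,\theta)=\frac1{m_q}\sum_{u:\,x_{u,q}\ge\theta/2}p_{u,q}.
\]
By~\eqref{lp:load} and~\eqref{lp:one}, we have
\[
\sum_q\int_\beta^1w(q,\theta)\,d\theta\le2Q\lambda
\qquad\text{and}\qquad
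\sum_q\max\{y_{v,q}-\beta,0\}\ge\frac12\quad\forall v\in\mathcal T .
\]
The second sum is the total measure of the pairs that cover $v$.

Suppose that $N\ge1$ tasks are still uncovered.
By averaging, some pair covers $N'\ge1$ of them at a cost of at most $4Q\lambda N'/N$.
We may raise its threshold to the nearest value $y_{v,q}\ge\theta$, as this keeps the covered tasks and does not increase the cost.
So such a pair can be found among at most $nQ$ candidates.
We select it and repeat until all tasks are covered.
Since $N'/N\le H_N-H_{N-N'}$, the resulting set $X$ satisfies $\sum_qW_q/m_q\le4QH_n\lambda$.

If $v$ is covered by a selected pair $(q,\theta)$, then $q$ is eligible for $v$ and $\theta/2\le y_{v,q}/2$.
Thus Lemma~\ref{lem:round} applies and gives $L(X)\le(8Qd+4Q+1)\lambda$.
The second bound follows from Lemma~\ref{lem:list}.
\end{proof}

In particular, consider a node with any number of CPUs sharing a memory and a fixed number of accelerators with private memories.
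If the delay of each arc is the same for all pairs of memories, we obtain the ratio $O(d+1)$ on this node.

\section{Conclusions}\label{sec:concl}

We studied the scheduling of task graphs on hybrid platforms with arbitrary communication delays between the two sides, when duplication is allowed.
The two-phase approach extends to this setting and achieves the ratio $O(\log n)$.
Unless NP has quasi-polynomial-time algorithms, the exponent of the logarithm cannot be improved, even for one CPU and one GPU.
A constant ratio is recovered when the delays take a bounded number of values, and the growth of this constant with $\nu$ is optimal up to a factor $O(\log\nu)$ unless $\mathrm P=\mathrm{NP}$.

The exact order of the best ratio, between $\nu/\log\nu$ and $\nu$, remains open.
Our algorithm relies on duplication, and it does not model contention on the links.
It uses the ellipsoid method and has not been evaluated experimentally.
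A compact formulation of DLP, or a combinatorial algorithm with the same guarantee, would be the natural step towards its use in a run-time system.

\end{document}
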